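\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\begin{center}
{\LARGE\textbf{Overcoming Lock-in among Case-based Decision-makers with Staggered Upgrades}\par}
\vspace{5mm}
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A cohesive group of case-based consumers can reject a superior innovation forever. I study a firm that can divide its innovation into features, which consumers evaluate additively, and can choose who is offered which version and when. It cannot use prices, never withdraws an offer, and has an arbitrarily small advertising budget. On every finite network, directed or not, staggered upgrades along one product line bring everyone to the full innovation, provided that each consumer's adoption threshold is below half of the weight she places on others. The constant one half is sharp. For generic thresholds I also determine exactly who can be reached. With arbitrary bundles of features, it is the largest group that satisfies the sequential obedience condition of information design. On undirected networks with a common payoff, it is the group that maximizes the potential, and one product line suffices.
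\end{abstract}

\newpage

\section{Introduction}

Many good innovations fail because people judge products by the experience of those around them. A community that uses an established product keeps producing evidence about that product and little about its rival. \citet{leung} formalizes this with the case-based decision theory of \citet{gs95,gs97}, and shows that an innovation that is better for everyone may stop spreading forever. The obstacle is the one that \citet{morris} identified in coordination games: a group whose members pay enough attention to each other never moves. Whether an innovation succeeds then depends on the social network as much as on its merits.

This paper asks whether a firm can remove the obstacle through the way it releases its product. Leung compares radical with incremental innovations, and explains the difference by picturing a product as a collection of features, of which many or few are replaced. I take that picture as the model. The innovation can be divided into features as finely as the firm likes, consumers add up their evaluations of the features, and the firm decides which versions each consumer may choose from. It cannot use prices and cannot withdraw anything it has offered, so the incumbent product always remains available. Its only other instrument is an arbitrarily small amount of advertising.

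Small steps are useless when they are offered to everyone: a cohesive group then advances by an amount at most proportional to the advertising. They become effective when they are staggered. A consumer who has fallen behind wants the features that her friends already use. The firm offers her these features bundled with some that her friends do not yet use. Once she accepts she is ahead, and her friends can be approached in the same way. If each upgrade can be a little larger than the last, an arbitrarily small initial difference grows until it covers the whole innovation.

The first main result is that this works on \emph{every} finite network, with arbitrary directed ties, as long as each consumer's adoption threshold is below half of the weight that she places on other people (Theorem~\ref{thm:half}). One nested line of versions is enough, and no early adopters are needed. The constant one half cannot be raised on any undirected network. In Leung's model every superior innovation has thresholds below one half. His lock-in therefore disappears unless consumers put substantial weight on their own experience (Corollary~\ref{cor:products}).

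Second, I determine exactly who can be reached when some thresholds are high. The characterization holds for all thresholds outside a set of measure zero. If features can be bundled freely, the firm reaches the largest group that can be put in a random order such that each member's expected weight on her predecessors exceeds her threshold (Theorem~\ref{thm:general}). On undirected networks with a common payoff, this group maximizes the potential of the underlying coordination game, and one product line reaches it (Theorem~\ref{thm:potential}). If such a network also satisfies the one-half condition, full adoption takes a time bounded in terms of the slack in that condition and the budget alone (Proposition~\ref{prop:speed}). The results allow any rate of forgetting, so they cover myopic best responses as well as Leung's perfect memory.

The literature offers several other ways around cohesive groups. Persistent random errors select the potential maximizer \citep{blume}, and can yield waiting times that do not depend on the network \citep{ky,abpy}. Adopters can be seeded in each community \citep{js}, groups can decide jointly \citep{reich}, and a principal can divide and conquer with transfers \citep{segal}. Here choices are deterministic and individual, and the outside push is arbitrarily small. \citet{gulesci} study when an intermediate action serves as a stepping stone between norms, and \citet{ye} study gradually rising stakes in experiments. In those papers everyone faces the same options, which is the case in which gradualism fails in the present model.

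The closest work in technique is on information design. The condition in Theorem~\ref{thm:general} is the sequential obedience of \citet{mot}, who build on \citet{ot}. My proof of that theorem adapts their construction, with features in the role of states, and the link between the condition and potential maximization is also theirs. That construction needs many separate tracks of features, one for each order in the lottery. The main technical contribution here is to use a single product line, which in Theorem~\ref{thm:half} is done by a fixed-point and time-reversal argument that needs no potential. A similar passage from a local to a global threshold, started by a small seed, is known in coding theory as threshold saturation \citep{kru}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:dynamics} presents the results for general networks. Section~\ref{sec:product} turns to product characteristics, and Section~\ref{sec:network} to undirected networks and speed. Proofs are in the Appendix.

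\section{Model Setup}\label{sec:model}

There are $N$ individuals and one firm. Time is $t=0,1,2,\ldots$ and all prices are zero.

\paragraph{Products}
A product has features $f\in(0,1]$, each built with an old or a new technology. A \emph{version} $p$ is the set of features that use the new technology. It is a finite union of intervals $(a,b]$, and $|p|$ is its total length. The incumbent product is $p_c=\emptyset$ and the new product is $p_n=(0,1]$. The versions $(0,q]$, $q\in[0,1]$, form the \emph{product line}. The old technology yields payoff $v_L$, and the new technology yields $v_{Hj}$ to individual $j$. The innovation is \emph{superior} if $v_{Hj}\ge v_L$ for all $j$. I assume this only where stated.

\paragraph{Individuals}
Individual $i$ has aspiration level $H_i$, and I assume $v_{Hj}>H_i$ for all $i,j$. She puts weight $s_{ij}\ge0$ on the experience of $j$, with $\sum_j s_{ij}>0$. As in \citet{leung}, experience with the old technology counts towards the new one with similarity $s_p\in[0,1)$, and the reverse similarity is zero. Past cases are discounted by a factor $\delta\in[0,1]$, with $0^0=1$. If $j$ consumed $p_j^\tau$ in period $\tau$, then in period $t$ individual $i$ evaluates the two technologies for feature $f$ as
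\begin{align*}
u_{i,\mathrm{old}}^t(f)&=\sum_{\tau=0}^{t-1}\delta^{t-1-\tau}\sum_{j:\,f\notin p_j^\tau}s_{ij}(v_L-H_i),\\
u_{i,\mathrm{new}}^t(f)&=s_p\,u_{i,\mathrm{old}}^t(f)+\sum_{\tau=0}^{t-1}\delta^{t-1-\tau}\sum_{j:\,f\in p_j^\tau}s_{ij}(v_{Hj}-H_i).
\end{align*}
Her evaluation of a version is $U_i^t(p)=\int_p u_{i,\mathrm{new}}^t+\int_{p_n\setminus p}u_{i,\mathrm{old}}^t$. I call the members of $I=\{i:H_i>v_L\}$ \emph{innovators}, and the members of its complement $R$ \emph{followers}. The set $I$ may be empty.

\paragraph{Rollouts and Timeline}
Everyone consumes $p_c$ in period $0$. A \emph{rollout} consists of menus and an advertisement. Each individual's menu in each period $t\ge1$ is a finite set of versions that is ordered by inclusion, contains $p_c$, and contains her earlier menus. The advertisement is an integrable function $A\ge0$. From period $1$ on it adds $Z_iA(f)$ to $u_{i,\mathrm{new}}^t(f)$ for every follower $i$, where
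\[
Z_i=\sum_j s_{ij}\big[(v_{Hj}-H_i)+(1-s_p)(v_L-H_i)\big]>0 .
\]
Thus $A(f)=1$ is worth one period in which everybody uses the new technology for $f$ instead of the old one. The \emph{budget} of the rollout is $\int_0^1A$. In each period every individual consumes a version in her menu with the highest evaluation. Ties are broken arbitrarily.

A set $S\subseteq R$ is \emph{attainable} if, for every $\eta>0$, some rollout with budget at most $\eta$ makes all of $I\cup S$ consume $p_n$ from some period on. It is \emph{attainable along the product line} if only versions $(0,q]$ are needed. A follower is \emph{locked in} if, for every $\varepsilon>0$, there is $\eta>0$ such that no rollout with budget at most $\eta$ ever makes her consume a version with $|p|>\varepsilon$.

\paragraph{Discussions}
\begin{enumerate}[leftmargin=*]
\item \textbf{Special cases.} With $\delta=1$, $A=0$ and all menus equal to $\{p_c,p_n\}$, the dynamics are those of \citet{leung}. If instead $\delta=0$, they are the threshold dynamics of \citet{morris}, with individual thresholds.
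\item \textbf{The firm's power.} The firm may offer a consumer a new version without offering the intermediate one that her friends use. This happens when owners can keep what they have but only the latest model is on sale. The firm knows the network, except in part~2 of Proposition~\ref{prop:speed}.
\item \textbf{Reviews.} Cases record a payoff for each feature. Proposition~\ref{prop:whole} treats cases that record only the payoff of the whole product.
\end{enumerate}

\section{Adoption Dynamics}\label{sec:dynamics}

For an innovator, every case with positive weight favors the new technology, so she always consumes the largest version in her menu. For a follower $i$, define \emph{influence weights} and a \emph{threshold} by
\[
w_{ij}=\frac{s_{ij}\big[(v_{Hj}-H_i)+(1-s_p)(v_L-H_i)\big]}{Z_i},\qquad
\theta_i=\frac{(1-s_p)(v_L-H_i)\sum_js_{ij}}{Z_i}.
\]
Then $w_{ij}\ge0$, $\sum_jw_{ij}=1$ and $\theta_i\in[0,1)$. Write $w_i(B)=\sum_{j\in B}w_{ij}$. For a profile of versions $\bp=(p_j)_j$, let
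\[
g_i(f,\bp)=w_i(\{j:f\in p_j\})-\theta_i\in[-1,1].
\]
Substituting into the evaluations gives
\begin{equation}\label{eq:D}
U_i^t(p)-U_i^t(p_c)=Z_i\int_pD_i^t,\qquad
D_i^t(f)=A(f)+\sum_{\tau=0}^{t-1}\delta^{t-1-\tau}g_i(f,\bp^\tau).
\end{equation}
So a period counts in favor of a feature when the weight of its users exceeds the threshold. I write $W_t=\sum_{\tau=0}^{t-1}\delta^{t-1-\tau}\ge1$ for the total weight of the past.

I call the network \emph{undirected} if there are numbers $d_i>0$ with $d_iw_{ij}=d_jw_{ji}$ for all followers $i,j$. This holds, with $d_i=\sum_js_{ij}$, whenever $s_{ij}=s_{ji}$ and the payoff $v_{Hj}=v_H$ is common to all.

The first result describes the obstacle. For $\beta>0$, a nonempty set $C\subseteq R$ is \emph{$\beta$-cohesive} if $w_i(C)\ge1-\theta_i+\beta$ for all $i\in C$.

\begin{proposition}\label{prop:lockin}
Let $C$ be $\beta$-cohesive and consider a rollout with budget $\eta\ge0$.
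\begin{enumerate}
\item If the members of $C$ have the same menu in every period, then every version they consume has $|p|\le\eta/\beta$.
\item If the rollout uses at most $m$ versions other than $p_c$, then every version consumed in $C$ has $|p|\le\eta\,[(1+1/\beta)^m-1]$.
\end{enumerate}
\end{proposition}

Hence a firm with a small budget must treat the members of a cohesive group differently, and it needs a number of versions at least of order $\ln(1/\eta)$.

An example shows how it can succeed. There are no innovators, everyone has threshold $\theta\in(0,1/6)$, and everyone puts weight one half on each of two cohorts. The whole population is $\theta$-cohesive. Suppose that one cohort has long used $(0,x]$ and the other $(0,2x]$, and offer $(0,4x]$ to the first. The upgrade adds features of length $3x$, a third of which are used by half of the population. Each period adds $x/2-3x\theta>0$ to its net evaluation, so it is accepted. The cohorts have now exchanged roles, at twice the scale. Had the first cohort also been offered $(0,2x]$, it would have chosen that version and the process would have ended.

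To generalize the example, define an \emph{upgrade path} for $S\subseteq R$ with margin $\kappa\in(0,1]$ as a sequence of profiles $\bp(0),\ldots,\bp(m)$ with the following properties. Innovators hold $p_n$ throughout, and followers outside $S$ hold $p_c$. Each $i\in S$ has $p_i(0)\subseteq\cdots\subseteq p_i(m)=p_n$, and her \emph{steps} $J_i(0)=p_i(0)$ and $J_i(\ell)=p_i(\ell)\setminus p_i(\ell-1)$ satisfy
\begin{equation}\label{eq:path}
\begin{split}
\int_{J_i(0)}g_i(f,\bp(0))\,df&\ge\kappa|J_i(0)|,\\
\int_{J_i(\ell)}g_i(f,\bp(\ell-1))\,df&\ge\kappa|J_i(\ell)|\qquad(1\le\ell\le m).
\end{split}
\end{equation}
A firm that waits long enough between releases can carry out any such path.

\begin{lemma}\label{lem:wait}
Take an upgrade path for $S$ with margin $\kappa$. Let $A$ be the indicator of a set that contains $p_i(0)$ for all $i\in S$. Add $p_i(\ell)$ to the menu of each individual $i$ in period $t_\ell=\lceil4/\kappa\rceil^\ell$. Then in every period everyone strictly prefers the largest version in her menu to the others. If $\delta<1$, the same holds with $t_\ell=1+\ell\lceil\ln(4/\kappa)/(1-\delta)\rceil$.
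\end{lemma}

I construct paths along the product line as follows. A \emph{rotation} of $S$ gives each $i\in S$ a cohort $k_i\in\{1,\ldots,K\}$ and a \emph{lead} $\phi_i\in\mathbb R$. In every round the cohorts are served in increasing order. In round $n$, individual $i$ moves from level $n-1+\phi_i$ to level $n+\phi_i$. The fraction of this step that $j\in S$ has already covered is
\[
P_{ij}=\big\langle\phi_j-\phi_i+\one(k_j<k_i)\big\rangle,\qquad\text{where }\langle z\rangle=\min\{1,\max\{0,z\}\}.
\]
Note that $P_{ii}=0$, and that $P_{ij}+P_{ji}=1$ whenever $k_i\ne k_j$. The rotation has \emph{margin} $\gamma>0$ if
\begin{equation}\label{eq:rotation}
w_i(I)+\sum_{j\in S}w_{ij}P_{ij}\ge\theta_i+\gamma\quad\text{for all }i\in S.
\end{equation}
Levels are translated into versions on an exponential scale.

\begin{lemma}\label{lem:rotation}
Suppose that a nonempty set $S$ has a rotation with margin $\gamma$, and shift the leads so that they lie in $[-L,0]$ for some $L\ge0$. Let $\eta\in(0,1)$, $\mu\in(0,\gamma/2]$ and
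\[
x_i(n)=\min\{1,\eta e^{\mu(n+\phi_i)}\},\qquad n\in\mathbb Z .
\]
Start each $i\in S$ at $(0,x_i(0)]$, and at release $\ell=(n-1)K+k$, $n\ge1$, move each member $i$ of cohort $k$ to $(0,x_i(n)]$. This is an upgrade path with margin $\gamma/2$ and $m=K\lceil L+\mu^{-1}\ln(1/\eta)\rceil$. In particular, $S$ is attainable along the product line.
\end{lemma}

It remains to find a good rotation. Everybody must be behind her contacts often enough, while they must be behind their own contacts. The first main result says that these demands can always be met up to one half.

\begin{theorem}\label{thm:half}
Consider the condition
\begin{equation}\label{eq:half}
\theta_i<w_i(I)+\tfrac12\,w_i(R\setminus\{i\}).
\end{equation}
\begin{enumerate}
\item On any network, if \eqref{eq:half} holds for every follower, then the set of all followers is attainable along the product line.
\item On an undirected network, if \eqref{eq:half} is strictly reversed for every follower, then every follower is locked in.
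\end{enumerate}
\end{theorem}

Condition \eqref{eq:half} holds whenever $\theta_i<(1-w_{ii})/2$. It does not involve cohesion, clustering or connectedness. \citet{morris} shows that one half is an upper bound on the thresholds at which an action can spread from a finite group through an infinite undirected network, and that cohesive groups can hold the actual cutoff far below it. With staggered upgrades and no self-weights, the cutoff is at least one half on every finite network.

The idea behind part~1 is as follows. Fix any order of service. Raise the leads of those who see more than half of their contacts ahead, and lower the leads of those who see fewer. At a rest point the population splits into an upper group, which sustains itself, and a lower group, whose members see at most half of their contacts ahead. Now run the schedule of the lower group backwards. This exchanges ``ahead'' and ``behind'' within that group, so it sustains itself too.

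When some thresholds are high and others low, the slack of some individuals can be used to move others. Call $S\subseteq R$ \emph{sequentially obedient} if there is a random ordering of $S$ such that
\begin{equation}\label{eq:SO}
w_i(I)+\sum_{j\in S}w_{ij}\Pr(j\text{ precedes }i)\ge\theta_i\quad\text{for all }i\in S,
\end{equation}
and \emph{strictly} so if all the inequalities can be made strict. This is the condition of \citet{mot}, specialized to complete information. Both properties are preserved under unions, since one can list the first set and then the remaining members of the second. So there is a largest sequentially obedient set $S^*$ and a largest strictly sequentially obedient set $S_*\subseteq S^*$.

\begin{theorem}\label{thm:general}
On any network, $S_*$ is attainable, using versions that need not lie on the product line. Every follower outside $S^*$ is locked in. Given the influence weights, $S_*=S^*$ for all threshold vectors outside a set of Lebesgue measure zero.
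\end{theorem}

A single launch needs one ordering in which everybody has enough predecessors. A rollout needs this only on average over orderings, because different features can travel through the population in different orders and be sold together. Control over versions thus plays the role that control over information plays in \citet{mot}, although these consumers hold no beliefs about each other.

\section{Comparison of Product Specifications}\label{sec:product}

In terms of the primitives, $\theta_i<(1-w_{ii})/2$ is equivalent to
\begin{equation}\label{eq:primitives}
\sum_{j\ne i}s_{ij}\big[(v_{Hj}-v_L)+s_p(v_L-H_i)\big]>2s_{ii}(1-s_p)(v_L-H_i),
\end{equation}
and the same equivalence holds with both inequalities reversed. Theorem~\ref{thm:half} therefore gives the following.

\begin{corollary}\label{cor:products}
\begin{enumerate}
\item On any network, if the innovation is superior and every follower has
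\begin{equation}\label{eq:ties}
s_p\sum_{j\ne i}s_{ij}>2(1-s_p)s_{ii},
\end{equation}
then the set of all followers is attainable along the product line.
\item Suppose that $I=\emptyset$, and that $s_{ij}=s_{ji}$, $s_{ii}=0$ and $v_{Hj}=v_H$ for all $i,j$. If $v_H>v_L-s_p(v_L-H_i)$ for all $i$, the whole population is attainable along the product line. If the inequality is strictly reversed for all $i$, everyone is locked in.
\end{enumerate}
\end{corollary}

Part~1 does not depend on the size of the improvement or on how low aspirations are. For instance, if $s_p>1/2$, it is enough that each consumer gives others, in total, twice the weight she gives herself. A radical innovation can satisfy \eqref{eq:primitives} through its payoff, and an incremental one through its similarity.

Part~2 shows that the method can also do harm. When $s_p=0$, better products succeed and worse ones fail, whatever the shape of the network. When $s_p>0$, the new technology borrows some of the incumbent's record, and a somewhat worse product can take over the market.

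Part~1 does not rely on reviews of individual features, at least when there are no innovators. Identify the version $(0,q]$ with $q$. Suppose that it yields a single payoff $v(q)$, where $v$ is continuous and nondecreasing with $v(0)=v_L$. Let similarity fall linearly in the features that two versions do not share, as in the contrast model of \citet{tversky}:
\[
\sigma(q,q')=1-(1-s_p)(q-q')^+-(q'-q)^+ .
\]
Replace the evaluation by
\begin{equation}\label{eq:whole}
\widetilde U_i^t(q)=\sum_{\tau=0}^{t-1}\delta^{t-1-\tau}\sum_js_{ij}\,\sigma(q,q_j^\tau)\big(v(q_j^\tau)-H_i\big)+Z_i\int_0^qA,
\end{equation}
where $Z_i$ is computed with $v_{Hj}=v(1)$. Since $\sigma(1,0)=s_p$ and $\sigma(0,1)=0$, this also extends Leung's formula.

\begin{proposition}\label{prop:whole}
Suppose that evaluations follow \eqref{eq:whole}, and that every individual has $H_i<v_L$ and satisfies \eqref{eq:ties}. For every $\eta>0$, some rollout along the product line with budget at most $\eta$ makes everyone consume the new product from some period on.
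\end{proposition}

\section{Social Network and Diffusion}\label{sec:network}

\subsection{Undirected Networks}

On an undirected network, define the \emph{potential} of $S\subseteq R$ by
\[
\Phi(S)=\sum_{i\in S}d_i\Big[w_i(I)+\tfrac12\,w_i(S\setminus\{i\})-\theta_i\Big].
\]
It has a unique maximizer unless the threshold vector lies on one of finitely many hyperplanes.

\begin{theorem}\label{thm:potential}
Suppose that the network is undirected and that $\Phi$ has a unique maximizer $S$. Then $S$ is attainable along the product line, and every follower outside $S$ is locked in.
\end{theorem}

On such networks, then, arbitrary bundles reach nobody whom the product line cannot reach.

The theorem takes a simple form in Leung's baseline, where $\delta=1$, $s_{ii}=1$ and $s_{ij}=s>0$ for $j\ne i$. Let the payoff $v_H\ge v_L$ be common, and number the individuals by decreasing aspiration, so that the followers' thresholds are nondecreasing. For each follower, let
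\[
a_i=\frac{s(i-1)}{1+s(N-1)}-\theta_i .
\]
A single launch stops just before the first follower with $a_i\le0$ \citep[Proposition~2]{leung}. With $d_i=1$, the potential of the followers up to $k$ is the sum of their $a_i$. A staggered rollout therefore continues to the index at which these partial sums are largest, when that index is unique. A single launch climbs to the first local maximum of the partial sums, and a staggered rollout reaches the global one.

\subsection{Speed of Diffusion}

The rotations behind Theorems~\ref{thm:half} and~\ref{thm:potential} may use as many cohorts as there are followers. In two important cases a few cohorts and one public sequence of versions are enough.

\begin{proposition}\label{prop:speed}
Suppose that $\theta_i+3\gamma\le w_i(I)+\frac12w_i(R\setminus\{i\})$ for all followers, where $\gamma>0$. For $\eta\in(0,1)$ let
\[
K=\Big\lceil\frac1{2\gamma}\Big\rceil,\qquad m=K\Big\lceil1+\frac2\gamma\ln\frac1\eta\Big\rceil,\qquad
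q_\ell=\min\{1,\eta e^{\gamma\ell/(2K)}\}.
\]
Divide the followers into $K$ cohorts. Let $A$ be the indicator of $(0,\eta]$, and offer $p_n$ to innovators in period $1$. For $\ell=1-K,\ldots,m$, offer $(0,q_\ell]$ to the cohort congruent to $\ell$ modulo $K$. Do so in period $1$ if $\ell\le0$, and otherwise in the period $t_\ell$ of Lemma~\ref{lem:wait} with $\kappa=\gamma/2$.
\begin{enumerate}
\item If the network is undirected, then for some division into cohorts everyone consumes $p_n$ from period $t_m$ on.
\item On any network, if cohorts are assigned independently and uniformly at random, the same conclusion holds with probability at least $1-Ne^{-2\gamma^2/\bar w}$, where $\bar w=\max_{i\in R,\,j\ne i}w_{ij}$.
\end{enumerate}
\end{proposition}

The date $t_m$ depends neither on the network nor on its size. For fixed $\gamma$ it is polynomial in $1/\eta$ under perfect memory, though the exponent can be large. For fixed $\gamma$ and $\delta<1$, the second schedule of Lemma~\ref{lem:wait} makes it logarithmic in $1/\eta$. The number of versions is of order $\ln(1/\eta)$, which by Proposition~\ref{prop:lockin} is the best possible order when there is a cohesive group. In part~2 the firm does not need to know who listens to whom.

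\section{Conclusion}

Cohesive groups block an innovation that is offered to everyone on the same terms. If the innovation is divisible and the firm can stagger its upgrades, an arbitrarily small push spreads it through any network under the one-half condition. More generally, the reach of a rollout is governed by sequential obedience, and on undirected networks by the potential.

Two questions about directed networks remain open. I have not determined what a single product line can attain when \eqref{eq:half} fails for some followers. I also do not know whether the network-independent time bound extends to all directed networks. Competition between firms, and consumers who anticipate later releases, are further directions.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lockin}}
\begin{proof}
Let $i\in C$. We always have $D_i^t(f)\le A(f)+W_t$. If no member of $C$ has used $f$ before period $t$, then $g_i(f,\bp^\tau)\le1-w_i(C)-\theta_i\le-\beta$ for all $\tau<t$, and so $D_i^t(f)\le A(f)-\beta W_t$.

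For part~1, let $Q_t$ be the largest version consumed in $C$ up to and including period $t$. If $Q_t\ne Q_{t-1}$, some member chose $Q_t$ while $Q_{t-1}$ was in her menu. By \eqref{eq:D} and $W_t\ge1$,
\[
\beta|Q_t\setminus Q_{t-1}|\le\int_{Q_t\setminus Q_{t-1}}A .
\]
Summing over periods gives $\beta|Q_t|\le\eta$.

For part~2, list the nonempty versions consumed in $C$ in the order of their first consumption there. Let $E_k$ be the union of the first $k$, with $E_0=\emptyset$. When the $k$th version is first chosen, in period $t$ say, it is weakly preferred to $p_c$, and no feature outside $E_{k-1}$ has been used in $C$ in an earlier period. Hence
\[
0\le\eta+W_t\big(|E_{k-1}|-\beta|E_k\setminus E_{k-1}|\big).
\]
Since $W_t\ge1$, this gives $|E_k|+\eta\le(1+1/\beta)(|E_{k-1}|+\eta)$. The claim follows by induction on $k\le m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wait}}
\begin{proof}
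The claim is immediate for innovators and for followers outside $S$. I argue by induction on $t$. Suppose that everyone consumed her largest version in periods $1,\ldots,t-1$. I show that for $i\in S$ and every $\ell$ with $t_\ell\le t$,
\begin{equation}\label{eq:step}
\int_{J_i(\ell)}D_i^t\ \ge\ \frac\kappa2\,W_t\,|J_i(\ell)| .
\end{equation}
The largest version in her menu differs from any other by a nonempty union of such steps, so \eqref{eq:D} and \eqref{eq:step} complete the induction. Assume $J_i(\ell)\ne\emptyset$, and note that $g_i(f,\bp)$ is nondecreasing in $\bp$.

Let $\ell=0$. By \eqref{eq:path}, each period $\tau\ge1$ contributes at least $\delta^{t-1-\tau}\kappa|J_i(0)|$ to the integral. Also by \eqref{eq:path}, $1-\theta_i\ge\kappa$. So period $0$ and the advertisement together contribute $(1-\delta^{t-1}\theta_i)|J_i(0)|\ge\delta^{t-1}\kappa|J_i(0)|$. Adding up gives \eqref{eq:step}.

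Let $\ell\ge1$. The periods before $t_{\ell-1}$ carry at most a share $\kappa/4$ of the weight $W_t$. Indeed, under the first schedule they are the $t_{\ell-1}$ lightest of $t\ge t_\ell$ periods. Under the second their share is $\delta^{t-t_{\ell-1}}W_{t_{\ell-1}}/W_t\le e^{-(1-\delta)(t_\ell-t_{\ell-1})}\le\kappa/4$. In these periods $g_i\ge-1$. From period $t_{\ell-1}$ on, the profile is at least $\bp(\ell-1)$ and \eqref{eq:path} applies. As $A\ge0$ and $\kappa\le1$,
\[
\int_{J_i(\ell)}D_i^t\ge\Big[\Big(1-\frac\kappa4\Big)\kappa-\frac\kappa4\Big]W_t|J_i(\ell)|\ge\frac\kappa2W_t|J_i(\ell)| .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rotation}}
\begin{proof}
Fix $i\in S$ and $n\in\mathbb Z$, and let $J=(x_i(n-1),x_i(n)]$. Let $\bp$ be any profile in which innovators hold $p_n$ and each $j\in S$ holds at least $(0,x_j(n-1+\one(k_j<k_i))]$. I claim that
\begin{equation}\label{eq:support}
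\int_Jg_i(f,\bp)\,df\ge\frac\gamma2|J| .
\end{equation}
Assume $J\ne\emptyset$. Then $y=x_i(n-1)<1$ and $J=(y,\min\{1,ye^\mu\}]$. If $P_{ij}>0$, individual $j$ holds all features up to $\min\{1,ye^{\mu P_{ij}}\}$. The fraction of $J$ that she holds is therefore at least
\[
\frac{\min\{1,ye^{\mu P_{ij}}\}-y}{\min\{1,ye^\mu\}-y}\ge\frac{e^{\mu P_{ij}}-1}{e^\mu-1}\ge P_{ij}e^{-\mu}\ge P_{ij}-\mu .
\]
For the first inequality, either the left side equals one, or the truncation affects at most its denominator. The second uses $e^{\mu P}-1\ge\mu P$ and $e^\mu-1\le\mu e^\mu$. The bound $P_{ij}-\mu$ is trivial if $P_{ij}=0$. By \eqref{eq:rotation}, the average of $g_i$ over $J$ is at least $\gamma-\mu\ge\gamma/2$. This proves \eqref{eq:support}.

For $n\ge1$, the profile just before $i$ moves to $(0,x_i(n)]$ has the required form. The initial profile has the required form for every $n\le0$, and the corresponding intervals $J$ partition $(0,x_i(0)]$. So \eqref{eq:path} holds with $\kappa=\gamma/2$. We have $x_i(n)=1$ once $n\ge L+\mu^{-1}\ln(1/\eta)$. Finally, $x_i(0)\le\eta$, so Lemma~\ref{lem:wait} applies with $A$ the indicator of $(0,\eta]$.
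\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

The following lemma is also used for Theorem~\ref{thm:potential}.

\begin{lemma}\label{lem:split}
Let the members of $S\subseteq R$ have distinct cohorts, and let $b_i\in\mathbb R$ for $i\in S$. There are leads and a partition $S=S^+\cup S^-$, with either part possibly empty, such that
\begin{align}
\sum_{j\in S^+}w_{ij}P_{ij}&\ge b_i\quad\text{for }i\in S^+,\label{eq:upper}\\
w_i(S^+)+\sum_{j\in S^-}w_{ij}P_{ij}&\le b_i\quad\text{for }i\in S^-.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $L=|S|+1$ and $G_i(\phi)=\sum_{j\in S}w_{ij}P_{ij}-b_i$, which is continuous in the leads $\phi$. By Brouwer's theorem, the map
\[
\phi\mapsto\big(\min\{L,\max\{0,\phi_i+G_i(\phi)\}\}\big)_{i\in S}
\]
has a fixed point in $[0,L]^S$. At this point, $\phi_i>0$ implies $G_i\ge0$, and $\phi_i<L$ implies $G_i\le0$.

One of the $|S|+1$ open intervals $(r,r+1)$, $r=0,\ldots,|S|$, contains no lead. Let $S^+=\{i:\phi_i\ge r+1\}$ and $S^-=\{i:\phi_i\le r\}$. For $i\in S^+$ and $j\in S^-$ we have $\phi_i-\phi_j\ge1$, so $P_{ij}=0$ and $P_{ji}=1$. Members of $S^+$ have $\phi_i>0$, which gives \eqref{eq:upper}. Members of $S^-$ have $\phi_i<L$, which gives \eqref{eq:lower}.
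\end{proof}

\begin{proof}[Proof of the theorem]
For part~1, give the followers distinct cohorts $1,\ldots,K$, where $K=|R|$. Apply Lemma~\ref{lem:split} with $S=R$ and $b_i=\frac12w_i(R\setminus\{i\})$. Define a new rotation that is unchanged on $S^+$ and has
\[
k_i'=K+1-k_i,\qquad\phi_i'=-\phi_i\qquad\text{for }i\in S^- .
\]
Let $P'$ denote its fractions. They are nonnegative and agree with $P$ within $S^+$. So \eqref{eq:upper} gives $\sum_{j\in R}w_{ij}P'_{ij}\ge b_i$ for $i\in S^+$. For distinct $i,j\in S^-$ we have $P'_{ij}=P_{ji}=1-P_{ij}$. Hence, for $i\in S^-$, \eqref{eq:lower} gives
\begin{align*}
\sum_{j\in R}w_{ij}P'_{ij}&\ge w_i(S^-\setminus\{i\})-\sum_{j\in S^-}w_{ij}P_{ij}\\
&\ge w_i(S^-\setminus\{i\})+w_i(S^+)-b_i=b_i .
\end{align*}
By \eqref{eq:half} the new rotation has a positive margin, and Lemma~\ref{lem:rotation} applies.

Under the hypothesis of part~2, $\Phi(S)<0=\Phi(\emptyset)$ for every nonempty $S\subseteq R$. So part~2 is a special case of Theorem~\ref{thm:potential}, whose proof below does not use it.
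\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
For an ordered list $o$ of distinct followers that contains $i$, let
\[
h_i(o)=w_i(I)+w_i(\{j:j\text{ precedes }i\text{ in }o\})-\theta_i\in[-1,1].
\]

\emph{Attainability.} Assume that $S=S_*$ is nonempty. Take a distribution $\rho$ on orderings of $S$ and $\gamma\in(0,1]$ with $\sum_o\rho(o)h_i(o)\ge\gamma$ for all $i\in S$. Let $r_i(o)\in\{1,\ldots,|S|\}$ be the rank of $i$ in $o$. Put $\varepsilon=\gamma/8$, and choose $\mu>0$ with $e^{\mu N}\le1+\gamma/4$.

Partition $(0,1]$ into an interval $F_o$ of length $(1-\varepsilon)\rho(o)$ for each ordering $o$, and an interval $E_j$ of length $\varepsilon/|S|$ for each $j\in S$. Cut each interval from left to right into batches indexed by $n\in\mathbb Z$. Batch $n$ takes a fraction $\lambda_n$ of its interval, where $\lambda_n$ is proportional to $e^{-\mu|n|}$ and $\sum_n\lambda_n=1$. In round $n$, let each $i\in S$ hold
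\begin{itemize}
\item the batches up to $n-r_i(o)$ of each $F_o$;
\item the batches up to $n$ of each $E_j$ with $j\ne i$, and nothing of $E_i$.
\end{itemize}
Innovators hold $p_n$, and the other followers hold $p_c$.

Consider the step of $i$ from round $n-1$ to round $n$. The batch of $F_o$ that she receives is held in round $n-1$ by all her predecessors in $o$. Also $|\lambda_{n-r_i(o)}/\lambda_n-1|\le\gamma/4$. So at the profile of round $n-1$, the integral of $g_i$ over the step is at least
\[
(1-\varepsilon)\sum_o\rho(o)\lambda_{n-r_i(o)}h_i(o)-\varepsilon\lambda_n\ge\lambda_n\Big[(1-\varepsilon)\frac{3\gamma}4-\varepsilon\Big]\ge\frac\gamma2\lambda_n .
\]
The step has length at most $2\lambda_n$, so the average of $g_i$ over it is at least $\gamma/4$.

Now take the profiles of rounds $-M,\ldots,M$, followed by a final profile in which all of $S$ hold $p_n$. Each initial version is the union of the steps with $n\le-M$, so the first inequality in \eqref{eq:path} holds with $\kappa=\gamma/4$ by the monotonicity of $g_i$. The union of the initial versions over $S$ has length at most $\sum_{n\le-M}\lambda_n$, which tends to zero as $M\to\infty$.

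It remains to check the final step. The batches with index above $M-N$ have total length $\zeta=\sum_{n>M-N}\lambda_n$. Apart from these batches and finitely many points, the final step of $i$ consists of the rest of $E_i$. All other members of $S$ hold those features, so $g_i\ge\max_oh_i(o)\ge\gamma$ on them. The integral of $g_i$ over the final step is thus at least $\gamma(1-\zeta)\varepsilon/|S|-\zeta$, which is positive for large $M$. We have an upgrade path with a positive margin, and Lemma~\ref{lem:wait} carries it out with an arbitrarily small budget.

\emph{Lock-in.} Take a rollout with budget at most $\eta$. Let $T_i(f)$ be the first period in which $i$ uses $f$, or $\infty$ if there is none. Let $o(f)$ list the followers with $T_i(f)<\infty$ in increasing order of $T_i(f)$, breaking ties by index.

Suppose that in period $t$ a follower $i$ consumes a version $p$ that strictly contains $p'$, the largest one she has consumed before. For $f\in p\setminus p'$ we have $T_i(f)=t$, so every follower who used $f$ earlier precedes $i$ in $o(f)$. Thus $D_i^t(f)\le A(f)+W_th_i(o(f))$. Since $p'$ is still in her menu and $W_t\ge1$,
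\[
\int_{p\setminus p'}h_i(o(f))\,df\ge-\int_{p\setminus p'}A .
\]
Her menus are ordered by inclusion, so these sets $p\setminus p'$ partition $\{f:T_i(f)<\infty\}$. Let $\pi$ be the distribution of $o(f)$ when $f$ is uniform on $(0,1]$. Summing gives
\begin{equation}\label{eq:necessary}
\sum_{o\ni i}\pi(o)h_i(o)\ge-\eta\quad\text{for all }i\in R .
\end{equation}

Suppose that a follower $i_0$ is not locked in. Then there are $\varepsilon'>0$ and a sequence of rollouts, with budgets tending to zero, in which $\pi(\{o:i_0\in o\})\ge\varepsilon'$. There are finitely many lists, so a subsequence of these distributions converges. Its limit $\pi$ satisfies \eqref{eq:necessary} with $\eta=0$. Let $S$ be the set of followers whom $\pi$ lists with positive probability. It contains $i_0$.

Draw lists independently from $\pi$, write them one after another, and keep only the first appearance of each name. With probability one this produces an ordering of $S$. For $i\in S$, the first list that contains $i$ has distribution $\pi(\,\cdot\mid i\in o)$. Her predecessors in the final ordering include her predecessors in that list. Hence \eqref{eq:SO} holds, and $i_0\in S\subseteq S^*$.

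\emph{Genericity.} For each nonempty $S$, the threshold vectors in $\mathbb R^R$ at which $S$ is sequentially obedient form a convex set. At its interior points $S$ is strictly sequentially obedient. So $S_*=S^*$ outside the boundaries of finitely many convex sets, and these have measure zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:whole}}
\begin{proof}
Consider the model of Section~\ref{sec:model} with $v_{Hj}=v_L$ for all $j$ as an auxiliary model. It has $w_{ij}=s_{ij}/\sum_ks_{ik}$ and $\theta_i=(1-s_p)/(2-s_p)$, and \eqref{eq:ties} is equivalent to \eqref{eq:half}. The proof of Theorem~\ref{thm:half} gives a rotation of the whole population with some margin $\gamma$. Use the menus of Lemmas~\ref{lem:wait} and~\ref{lem:rotation}, with $\kappa=\gamma/2$ and with small parameters $\mu$ and $\eta'\le\eta/2$. Let $D_i^t$ be given by \eqref{eq:D} in the auxiliary model with advertisement $\one_{(0,\eta']}$. In the actual model use $A=2\cdot\one_{(0,\eta']}$.

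The derivative of $\sigma(q,q')$ in $q$ is $1$ for $q<q'$ and $-(1-s_p)$ for $q>q'$. Since $v$ is nondecreasing, for $f\ne q'$,
\[
\frac{\partial\sigma}{\partial q}(f,q')\,\big(v(q')-H_i\big)\ge(2-s_p)\big(v(f)-H_i\big)\big[\one(f\le q')-\theta_i\big].
\]
Let $\omega_i(f)=(2-s_p)(v(f)-H_i)\sum_js_{ij}$. This function is continuous and positive on $[0,1]$, and is at most $2Z_i$, with $Z_i$ as in \eqref{eq:whole}. So along any history, for $a<b$,
\[
\widetilde U_i^t(b)-\widetilde U_i^t(a)\ge\int_a^b\omega_i(f)D_i^t(f)\,df .
\]
Each nonempty step $J$ is an interval of length at most $\max\{\mu,\eta'\}$. Choose $\mu$ and $\eta'$ so small that $\sup_J\omega_i\le(1+\kappa/4)\inf_J\omega_i$ for all $i$ and all such intervals. If everyone has consumed her largest version in all periods before $t$, then \eqref{eq:step} holds. Since $D_i^t\ge-W_t$, every nonempty step $J$ offered to $i$ by period $t$ satisfies
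\[
\int_J\omega_iD_i^t\ge\Big(\inf_J\omega_i\Big)\Big(\frac\kappa2-\frac\kappa4\Big)W_t|J|>0 .
\]
So everyone consumes her largest version in period $t$ as well, and the result follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:potential}}
\begin{proof}
Let $B,C\subseteq R$ be disjoint. Let $(X_{ij})_{i,j\in C}$ be any numbers with $X_{ii}=0$ and $X_{ij}+X_{ji}=1$ for $i\ne j$. Since $d_iw_{ij}=d_jw_{ji}$,
\begin{equation}\label{eq:identity}
\Phi(B\cup C)-\Phi(B)=\sum_{i\in C}d_i\Big[w_i(I)+w_i(B)+\sum_{j\in C}w_{ij}X_{ij}-\theta_i\Big],
\end{equation}
because both sides count each tie within $C$, and each tie between $B$ and $C$, exactly once.

Suppose that the maximizer $S$ is nonempty. As it is unique, there is $\gamma>0$ such that $\Phi(S)-\Phi(S\setminus C)>\gamma\sum_{i\in C}d_i$ for every nonempty $C\subseteq S$. Apply Lemma~\ref{lem:split} to $S$ with $b_i=\theta_i+\gamma-w_i(I)$. Multiply \eqref{eq:lower} by $d_i$ and sum over $S^-$. By \eqref{eq:identity} with $B=S^+$, $C=S^-$ and $X=P$,
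\[
\Phi(S)-\Phi(S\setminus S^-)\le\gamma\sum_{i\in S^-}d_i .
\]
Hence $S^-$ is empty. Then \eqref{eq:upper} says that the rotation has margin $\gamma$, and Lemma~\ref{lem:rotation} shows that $S$ is attainable along the product line.

For the converse, let $C=S^*\setminus S$. Take a random ordering of $S^*$ that satisfies \eqref{eq:SO}, and let $X_{ij}=\Pr(j\text{ precedes }i)$. With $B=S$, every bracket in \eqref{eq:identity} is then nonnegative. So $\Phi(S\cup C)\ge\Phi(S)$, and uniqueness gives $C=\emptyset$. Thus $S^*\subseteq S$, and every follower outside $S$ is locked in by Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:speed}}
\begin{proof}
Given the cohorts, choose the leads $\phi_i=k_i/K-1$. Then $P_{ij}=r_{ij}/K$, where $r_{ij}\in\{0,\ldots,K-1\}$ is the residue of $k_j-k_i$ modulo $K$. With $L=1$ and $\mu=\gamma/2$, Lemmas~\ref{lem:wait} and~\ref{lem:rotation} describe exactly the rollout in the statement. It therefore suffices that this rotation has margin $\gamma$. Since $1/(2K)\le\gamma$, it does if every follower $i$ satisfies
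\begin{equation}\label{eq:balanced}
\sum_{j\in R}w_{ij}P_{ij}\ge\frac{K-1}{2K}\,w_i(R\setminus\{i\})-\gamma .
\end{equation}

For part~1, I use a circular variant of the classical local-improvement argument for graph partitions \citep{lovasz}. Choose the cohorts to maximize
\[
\sum_{\{i,j\}\subseteq R}d_iw_{ij}\,r_{ij}(K-r_{ij}),
\]
in which each term is symmetric in $i$ and $j$. Lowering $k_i$ by one modulo $K$ raises each $r_{ij}$, $j\ne i$, by one modulo $K$. As $r(K-r)$ vanishes at both $0$ and $K$, the objective changes by
\[
d_i\sum_{j\in R\setminus\{i\}}w_{ij}(K-1-2r_{ij}).
\]
At a maximum this is not positive, which gives \eqref{eq:balanced} even without the last term.

For part~2, condition on $k_i$. The variables $P_{ij}$, $j\in R\setminus\{i\}$, are independent, lie in $[0,1]$ and have mean $(K-1)/(2K)$. By the inequality of \citet{hoeffding}, a sum of independent variables with values in $[0,c_j]$ falls more than $\gamma$ below its mean with probability at most $\exp(-2\gamma^2/\sum_jc_j^2)$. Here $c_j=w_{ij}$ and $\sum_{j\ne i}w_{ij}^2\le\bar w$. So \eqref{eq:balanced} fails for $i$ with probability at most $e^{-2\gamma^2/\bar w}$, and a union bound over the followers completes the proof.
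\end{proof}

\end{document}
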